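\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[The Feller Property under Drift Uncertainty]{A Short Proof of the Feller Property for \\ Elliptic Diffusions with Uncertain Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

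\begin{abstract}
This note concerns multidimensional diffusions with a known volatility and a drift that may vary in a state-dependent compact convex set. For bounded continuous coefficients and a uniformly elliptic diffusion matrix, Criens and Niemann deduced from a strong Markov selection principle that, at positive times, the associated sublinear semigroup turns bounded upper semicontinuous functions into uniformly continuous ones. We give a short proof in which one conditional expectation replaces the selection principle, and which needs no dynamic programming. Under the same assumptions, it yields H\"older continuity for all bounded Borel functions.
\end{abstract}

\maketitle

\section{Introduction}
A \emph{nonlinear diffusion} describes a continuous Markovian motion whose coefficients are not known exactly. To each starting point \(x \in \bR^d\) one attaches a set \(\cR(x)\) of semimartingale laws on \(C(\bR_+;\bR^d)\), and payoffs are evaluated by the sublinear expectation \(\cE^x = \sup_{P \in \cR(x)} E^P\). The prototype is Peng's \(G\)-Brownian motion \cite{Peng}, and general constructions can be found in \cite{ElKaTan, Hol, NVH}. With \(X\) denoting the coordinate process, the role of the transition semigroup is played by the operators
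\[
T_t(\psi)(x) = \sup_{P \in \cR(x)} E^P\big[\psi(X_t)\big].
\]
Since the set of laws changes with \(x\), the continuity of this expression in \(x\) is not evident.

Criens and Niemann found that ellipticity makes \(T_t\) a smoothing operator, first in dimension one \cite{CN1} and then in any dimension when only the drift is uncertain \cite{CN2}. The main result of the second paper, \cite[Theorem~2.9]{CN2}, assumes bounded continuous coefficients, a uniformly elliptic diffusion matrix and compact convex drift sets. It states that \(T_t(\psi)\) is uniformly continuous whenever \(t>0\) and \(\psi\) is bounded and upper semicontinuous. Its proof has two parts. The first selects a strong Markov family of maximizers. This is the long part: it is referred to \cite[Section~5]{CN1}, and it rests on the compactness of the sets of laws and on Krylov's selection procedure. The second part, modeled on \cite[Theorem~7.1.9]{SV}, compares the selected family with the driftless diffusion over a short time interval.

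The purpose of this note is to prove the theorem without the first part. We observe that, by convexity, any admissible drift may \emph{forget} the path before a fixed time \(h\) without changing the law of the path after \(h\). The resulting drift can also be used from a second starting point. From time \(h\) on, the two processes follow the same rule, so their laws after \(h\) are exactly as far apart in total variation as their laws at time \(h\). The short-time comparison, which we keep from \cite{CN2, SV}, then gives, under the assumptions above,
\begin{equation} \label{eq: key}
|T_t(\psi)(x) - T_t(\psi)(y)| \leq \|\psi\|_\infty \Big( 2\sqrt{\C^3 h} + \|q_h(x) - q_h(y)\|_{\TV} \Big), \quad 0 < h \leq t.
\end{equation}
Here \(\C\) is the bound on the coefficients and \(q_h\) is the transition kernel of the driftless \emph{linear} diffusion. As in \cite{CN2}, well-posedness and regularity of this one linear process are taken from the classical literature. Nothing from the theory of nonlinear expectations is used: we need no maximizers, no compactness of \(\cR(x)\), no measurable selection, and not even the semigroup property. Semicontinuity of \(\psi\) plays no role either.

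The tools are old. Describing controlled laws by Girsanov's theorem is the weak formulation of drift control, see \cite{Benes}. Projecting a drift on a smaller filtration is the innovation argument of filtering theory \cite[Chapter~7]{LS}, and the use of convexity to keep such a projection admissible is familiar from stochastic control, see, e.g., \cite{ENJ}. Our contribution is to notice that a projection on the filtration of the shifted path is all that the theorem requires.

Related smoothing results have since been obtained in other settings. An infinite-dimensional version appears in \cite{C22}. For controlled elliptic diffusions with measurable coefficients and integrable drift, local H\"older continuity for semicontinuous data is proved in \cite{C24}, again through a strong Markov selection. For elliptic \(G\)-diffusions on \(\bR^d\) and on compact manifolds, the papers \cite{FZ, ZZ} regularize bounded Borel data by combining dynamic programming at stopping times with Krylov--Safonov theory. The methods of \cite{C24, FZ, ZZ} also handle uncertain volatility, which our argument does not.

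\section{Main Result}
\subsection{The Setting}
Let \(d \in \mathbb{N}\) and \(\Omega := C(\bR_+;\bR^d)\). We write \(X\) for the coordinate process, \(\cF_t := \sigma(X_s, s \leq t)\) for its filtration, \(\cF := \sigma(X_s, s \geq 0)\), and \(\theta_h(\omega) := \omega(h + \cdot\,)\) for the shifts. The total variation norm of a finite signed measure is \(\|m\|_{\TV} := \sup_{|g| \leq 1} \int g \, dm\).

The model consists of a non-empty metrizable space \(F\), a function \(b \colon F \times \bR^d \to \bR^d\), and a function \(a\) from \(\bR^d\) to the symmetric \(d \times d\) matrices. We put \(b(F,x) := \{b(f,x) \colon f \in F\}\). The following two hypotheses are those of \cite[Theorem~2.9]{CN2}.

\begin{condition} \label{cond: basic}
The space \(F\) is compact, the functions \(b\) and \(a\) are continuous, and for some \(\C > 0\),
\[
\|b(f,x)\| \leq \C, \qquad \C^{-1}\|\xi\|^2 \leq \langle \xi, a(x)\xi\rangle \leq \C \|\xi\|^2, \qquad f \in F, \ x, \xi \in \bR^d.
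\]
\end{condition}

\begin{condition} \label{cond: convex}
Each of the sets \(b(F,x)\), \(x \in \bR^d\), is convex.
\end{condition}

\subsection{The Sublinear Semigroup}
For \(x \in \bR^d\), let \(\cR(x)\) consist of all probability measures \(P\) on \((\Omega,\cF)\) under which \(X\) is a semimartingale that starts at \(x\) and has absolutely continuous characteristics \((B^P, C^P)\) with
\[
dB^P_s/ds \in b(F,X_s), \qquad dC^P_s/ds = a(X_s), \qquad (ds \otimes P)\text{-a.e.}
\]
For a bounded Borel function \(\psi \colon \bR^d \to \bR\), we set
\[
T_t(\psi)(x) := \sup_{P \in \cR(x)} E^P\big[\psi(X_t)\big], \quad (t,x) \in \bR_+ \times \bR^d.
\]

\subsection{The Feller Property}
Upper semicontinuous functions are Borel, so the next statement contains \cite[Theorem~2.9]{CN2}.

\begin{theorem} \label{thm: main}
Under Conditions~\ref{cond: basic} and \ref{cond: convex}, there are constants \(\alpha \in (0,1)\) and \(K > 0\), depending only on \(d\) and \(\C\), such that
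\[
|T_t(\psi)(x) - T_t(\psi)(y)| \leq K \|\psi\|_\infty \Big( \|x-y\|^{\alpha/(1+\alpha)} + t^{-\alpha/2}\|x-y\|^{\alpha} \Big)
\]
for all \(t > 0\), \(x, y \in \bR^d\) and bounded Borel functions \(\psi \colon \bR^d \to \bR\). Consequently, \(T_t(\psi)\) is bounded and uniformly continuous, and \(T_t\) maps \(C_b(\bR^d;\bR)\) into itself.
\end{theorem}

\section{Proof of Theorem \ref{thm: main}}
Condition~\ref{cond: basic} is in force throughout. Let \(\cP\) be the predictable \(\sigma\)-field of the uncompleted filtration \((\cF_t)_{t \geq 0}\). Thus a predictable process is defined on every path, whatever its starting point.

\begin{definition}
Let \(\beta\) be a bounded predictable \(\bR^d\)-valued process. A probability measure \(P\) on \((\Omega,\cF)\) \emph{has drift \(\beta\)} if
\[
M^\beta := X - X_0 - \int_0^\cdot \beta_s \, ds
\]
is a \(P\)-martingale with quadratic variation \(\int_0^\cdot a(X_s)\, ds\). We call \(\beta\) \emph{admissible} if \(\beta_s(\omega) \in b(F,\omega(s))\) for all \((s,\omega) \in \bR_+ \times \Omega\).
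\end{definition}

The set \(\{(z,v) \colon v \in b(F,z)\}\) is closed, so \(\{\beta \notin b(F,X)\} \in \cP\). Hence a predictable process that satisfies the constraint almost everywhere has an admissible version: on this set, replace it by \(b(f_0,X)\) for a fixed \(f_0 \in F\). Moreover, \(dB^P/ds\) can be chosen predictable, and a continuous local martingale with quadratic variation \(\int_0^\cdot a(X_s)\,ds\) is a martingale because \(a\) is bounded. Therefore,
\begin{equation} \label{eq: R}
\cR(x) = \big\{ P \colon P(X_0 = x) = 1 \text{ and } P \text{ has an admissible drift} \big\}.
\end{equation}

We first recall two classical facts about the driftless linear diffusion.

\begin{lemma}[Stroock--Varadhan, Krylov--Safonov] \label{lem: linear}
\quad
\begin{enumerate}
\item[\textup{(i)}] For each initial law \(\mu\), exactly one probability measure \(Q_\mu\) has drift zero.
\item[\textup{(ii)}] Let \(q_h(x) := Q_{\delta_x} \circ X_h^{-1}\). There are \(\alpha \in (0,1)\) and \(N > 0\), depending only on \(d\) and \(\C\), such that
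\[
\|q_h(x) - q_h(y)\|_{\TV} \leq N h^{-\alpha/2}\|x-y\|^\alpha, \quad h > 0, \ x, y \in \bR^d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Theorem~7.2.1]{SV} for point masses. It extends to all \(\mu\) by mixing and by conditioning on \(X_0\), see \cite[Theorem~21.10]{Kal}.

Part (ii) restates the interior H\"older estimate of \cite{KS}. That estimate says that if \(\bar a\) obeys the bounds on \(a\) in Condition~\ref{cond: basic}, then every bounded classical solution of \(\partial_s u = \frac12 \tr[\bar a \nabla^2 u]\) on \((0,\infty) \times \bR^d\) satisfies
\begin{equation} \label{eq: KS}
|u(h,x) - u(h,y)| \leq N \|u\|_\infty h^{-\alpha/2} \|x-y\|^\alpha
\end{equation}
for \(\|x-y\| < \sqrt{h}/2\), with \(\alpha\) and \(N\) depending only on \(d\) and \(\C\). Taking \(N \geq 4\) removes the restriction on \(\|x-y\|\). Let \(a_n\) be mollifications of \(a\), with driftless laws \(Q^n\), and take \(g \in C_c^\infty(\bR^d;\bR)\) with \(|g| \leq 1\). The function \(u_n(s,z) := E^{Q^n_{\delta_z}}[g(X_s)]\) is a classical solution for \(\bar a = a_n\), see \cite[Section~3.2]{SV}, so it satisfies \eqref{eq: KS}. As \(a_n \to a\) boundedly and locally uniformly, (i) implies \(Q^n_{\delta_z} \to Q_{\delta_z}\) weakly \cite[Theorem~11.1.4]{SV}. Let \(n \to \infty\) and take the supremum over \(g\).
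\end{proof}

Girsanov's theorem now adds the drift.

\begin{lemma}[Change of Drift] \label{lem: Girsanov}
Let \(\beta\) be admissible. For each initial law \(\mu\), exactly one probability measure \(P^\beta_\mu\) has drift \(\beta\). For all initial laws \(\mu,\nu\), all \(x \in \bR^d\) and all \(h > 0\),
\begin{align}
\|P^\beta_{\delta_x} \circ X_h^{-1} - q_h(x)\|_{\TV} &\leq \sqrt{\C^3 h}, \label{eq: short time} \\
\|P^\beta_\mu - P^\beta_\nu\|_{\TV} &= \|\mu - \nu\|_{\TV}. \label{eq: isometry}
\end{align}
\end{lemma}

\begin{proof}
If \(P\) has drift \(\beta\), put \(L := -\int_0^\cdot \langle a^{-1}(X_s)\beta_s, dM^\beta_s\rangle\). Then \(\langle L \rangle_s \leq \C^3 s\), so \(Z := \exp(L - \frac12 \langle L\rangle)\) is a positive martingale. By Girsanov's theorem, the measure with \(P\)-density \(Z_s\) on each \(\cF_s\) has drift zero and the same initial law as \(P\). The Girsanov transformation that adds the drift \(\beta\) is inverse to this one, cf.\ \cite[Section~6.4]{SV}. Thus existence and uniqueness follow from Lemma~\ref{lem: linear}~(i).

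On \(\cF_h\), the relative entropy of \(P = P^\beta_{\delta_x}\) with respect to \(Q_{\delta_x}\) equals \(E^P[-\log Z_h] = \frac12 E^P[\langle L\rangle_h] \leq \frac12 \C^3 h\). Pinsker's inequality gives \eqref{eq: short time}.

Let \(m := (\mu+\nu)/2\). A bounded \(\cF_0\)-measurable density does not affect the drift, so uniqueness shows that \(dP^\beta_\mu = \frac{d\mu}{dm}(X_0)\, dP^\beta_m\), and likewise for \(\nu\). Hence both sides of \eqref{eq: isometry} equal \(\int |\frac{d\mu}{dm} - \frac{d\nu}{dm}|\, dm\).
\end{proof}

In particular, \(\cR(x)\) is non-empty. The following lemma takes the place of the selection principle. It is the only step that uses convexity.

\begin{lemma}[Forgetting the Past] \label{lem: forget}
Assume Condition~\ref{cond: convex} and let \(h > 0\). If \(P\) has an admissible drift \(\beta\), then \(P \circ \theta_h^{-1}\) has an admissible drift \(\gamma\).
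\end{lemma}

\begin{proof}
Equip \(\bR_+ \times \Omega\) with the probability measure \(e^{-s} ds \otimes P\). Take the conditional expectation of \((s,\omega) \mapsto \beta_{h+s}(\omega)\) given the map
\[
(s,\omega) \mapsto (s,\theta_h(\omega)) \in (\bR_+ \times \Omega, \cP).
\]
It has the form \(\gamma_s(\theta_h(\omega))\) for a predictable process \(\gamma\). For each \(\xi \in \mathbb{Q}^d\),
\[
\langle \xi, \beta_{h+s}\rangle \leq \max_{f \in F} \, \langle \xi, b(f, X_s \circ \theta_h)\rangle.
\]
The right side is measurable with respect to the conditioning map, so the inequality holds almost everywhere with \(\gamma_s \circ \theta_h\) in place of \(\beta_{h+s}\). A compact convex set is the intersection of its supporting half-spaces with rational normals. Hence \(\gamma_s \in b(F,X_s)\) almost everywhere for \(ds \otimes (P \circ \theta_h^{-1})\), and we may take \(\gamma\) admissible.

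Let \(r < s\) and \(A \in \cF_r\). Then
\[
E^P\big[ (\1_A \circ \theta_h) (X_{h+s} - X_{h+r}) \big]
= E^P\Big[ (\1_A \circ \theta_h) \int_r^s \beta_{h+u}\, du \Big]
= E^P\Big[ (\1_A \circ \theta_h) \int_r^s \gamma_u \circ \theta_h \, du \Big].
\]
The first equality holds because \(\theta_h^{-1}(A) \in \cF_{h+r}\). The second is the definition of \(\gamma\), tested against the bounded predictable process \(e^u \1_{(r,s]}(u) \1_A\). So \(M^\gamma\) is a martingale under \(P \circ \theta_h^{-1}\). Its quadratic variation is that of \(X\), which is a limit in probability of sums of products of increments. Under \(P\), these sums for \(X \circ \theta_h\) converge to \(\int_0^\cdot a(X_s \circ \theta_h)\, ds\). Thus \(P \circ \theta_h^{-1}\) has drift \(\gamma\).
\end{proof}

It remains to use the drift \(\gamma\) from another starting point.

\begin{proof}[Proof of Theorem \ref{thm: main}]
Fix \(x \neq y\), \(0 < h \leq t\) and \(P \in \cR(x)\). By \eqref{eq: R}, \(P = P^\beta_{\delta_x}\) for an admissible \(\beta\). Take \(\gamma\) from Lemma~\ref{lem: forget} and define
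\[
\beta'_s := \begin{cases} \beta_s, & s \leq h, \\ \gamma_{s-h} \circ \theta_h, & s > h. \end{cases}
\]
This process is admissible, so \(P' := P^{\beta'}_{\delta_y}\) belongs to \(\cR(y)\). Since \(M^\gamma \circ \theta_h = M^{\beta'}_{h + \cdot} - M^{\beta'}_h\), the measure \(P' \circ \theta_h^{-1}\) has drift \(\gamma\), just as \(P \circ \theta_h^{-1}\) does. By uniqueness,
\[
P \circ \theta_h^{-1} = P^\gamma_\mu, \qquad P' \circ \theta_h^{-1} = P^\gamma_\nu, \qquad \text{where } \mu := P \circ X_h^{-1}, \ \ \nu := P' \circ X_h^{-1}.
\]
As \(\psi(X_t) = \psi(X_{t-h}) \circ \theta_h\), we get from \eqref{eq: isometry} and then \eqref{eq: short time} that
\begin{align*}
E^P\big[\psi(X_t)\big] &\leq E^{P'}\big[\psi(X_t)\big] + \|\psi\|_\infty \|\mu - \nu\|_{\TV} \\
&\leq T_t(\psi)(y) + \|\psi\|_\infty \Big( 2\sqrt{\C^3 h} + \|q_h(x) - q_h(y)\|_{\TV} \Big).
\end{align*}
Taking the supremum over \(P\), and then exchanging \(x\) and \(y\), proves \eqref{eq: key}. Now insert Lemma~\ref{lem: linear}~(ii) and choose \(h := \min\{t, \|x-y\|^{2\alpha/(1+\alpha)}\}\). This gives the theorem with \(K := 2\C^{3/2} + N\).
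\end{proof}

\begin{remark}
To deduce uniform continuity from \eqref{eq: key}, it suffices that each map \(x \mapsto q_h(x)\) is uniformly continuous in total variation. The proof in \cite{CN2} takes the corresponding linear input from \cite[Theorem~7.2.4]{SV}. We have quoted \cite{KS} because it provides a rate, and because its constants involve no modulus of continuity of \(a\), which need not be uniformly continuous under Condition~\ref{cond: basic}.
\end{remark}

\begin{remark}
If one grants the identity \(T_t = T_h T_{t-h}\) on bounded upper semianalytic functions \cite[Proposition~2.7]{CN2}, then \eqref{eq: key} also follows, even without convexity, by testing \eqref{eq: short time} against the universally measurable function \(T_{t-h}(\psi)\). That identity is a dynamic programming principle, whose proof goes through analytic sets and measurable selection \cite{ElKaTan, NVH}. Lemma~\ref{lem: forget} is what allows us to do without it.
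\end{remark}

\end{document}
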